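\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Sharp expected complexity of the relaxed Peaceman-Rachford splitting method
under random perturbation,\\ and the Hausdorff dimension of its slow instances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
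This paper determines how rare slow convergence is for the relaxed Peaceman-Rachford
splitting method, run without restarts or averaging. The problem is
$p_1\in A(u)+B(u+p_2)$, where $A$ and $B$ are arbitrary maximal $\beta$-strongly monotone
operators on $\R^n$ and $\beta\ge0$. Let $p=(p_1,p_2)$ be Gaussian with variance $\sigma^2$ per
coordinate. Count iterations from the worst starting point of norm at most $D$, on the event
that a primal-dual solution of size at most $D$ exists. For a relaxation parameter
$\theta\in(0,2+\beta)$, the expected number of iterations needed for residual $\eps$ is
$\cO((1+nD^2/\sigma^2)\log(2+\sigma/\eps))$, even though the error bound constant can have
infinite mean. For $n\ge2$ and small $\sigma$ and $\eps$, this order is attained, and the range
of $\theta$ is exact: the largest expected count grows like $\eps^{-2}$ at $\theta=2+\beta$ if
$\beta>0$, and it is infinite for larger $\theta$. For two strongly convex functions and
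$\theta\in(0,2+\beta]$, the sharp factor is $\sqrt nD/\sigma$ instead of $nD^2/\sigma^2$.
We also prove a deterministic counterpart. For $\theta\in(0,2+\beta)$ and $\alpha\in(0,2]$,
the solvable instances $p$ whose complexity has upper exponent at least $\alpha$ in $1/\eps$ form
a set of Hausdorff codimension at least $\alpha$, and equality can occur when $n\ge2$.
The main new tool is that an orbit of an averaged map is at most two-dimensional at each
scale of its residual.
\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the monotone inclusion
\begin{equation}\label{eq:incl}
0\in A(u)+B(u),
\end{equation}
in which the point-to-set operators $A,B:\R^n\tos\R^n$ are maximal $\beta$-strongly monotone.
The value $\beta=0$, that is, plain maximal monotonicity, is allowed. The relaxed
Peaceman-Rachford (PR) splitting method for \eqref{eq:incl} is the recursion
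\begin{equation}\label{eq:PR}
u_k=J_A(x_k),\qquad v_k=J_B(2u_k-x_k),\qquad x_{k+1}=x_k-\theta(u_k-v_k),
\end{equation}
where $J_A=(I+A)^{-1}$ and $\theta>0$. The choice $\theta=1$ gives the Douglas-Rachford (DR)
method. A stepsize $\gamma$ is covered by replacing $(A,B,\beta)$ with
$(\gamma A,\gamma B,\gamma\beta)$. The residual $u_k-v_k$ belongs to $A(u_k)+B(v_k)$, and the
method is stopped when its norm is at most $\eps$.

The known complexity bounds are of two kinds. Those of the first kind need no regularity and are
sublinear. Monteiro and Sim \cite{MS}, extending \cite{DF,HY15}, prove an $\cO(\eps^{-2})$ bound
for $\theta<2+\beta$. At $\theta=2+\beta$ they prove an ergodic bound and, if $\beta>0$,
convergence of the iterates. Sim \cite{Sim} treats some larger values of $\theta$ under additional
assumptions. The exponent $2$ cannot be lowered in general \cite{DY16,GY}. Bounds of the second
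kind are of order $\log(1/\eps)$. They need a Lipschitz or cocoercive operator
\cite{BR,DY17,Gis,LM,RTBG} or an error bound \cite{PVZ}, and they deteriorate with the
corresponding constant. The setting of \cite{MS} is the one in which no such constant is available.
Neither kind of bound says whether, in that setting, the sublinear rate is typical or exceptional.

To answer this question, we place \eqref{eq:incl} in the family
\begin{equation}\label{eq:pert}
p_1\in A(u)+B(u+p_2),\qquad p=(p_1,p_2)\in\R^{2n}.
\end{equation}
For a conic program, $p$ changes the cost and the right-hand side and leaves the constraint matrix
and the cone alone. Let $\cP_D$ be the set of $p$ for which \eqref{eq:pert} has a primal-dual
solution of size at most $D$. Let $N_\eps(p;D)$ be the number of iterations that the method takes on
\eqref{eq:pert} from the worst starting point of norm at most $D$. For
$p\sim\mathcal N(0,\sigma^2I)$, we study the mean of $N_\eps(p;D)\mathbf 1_{\cP_D}(p)$.
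With constants that depend only on $\theta$ and $\beta$, the results are as follows.
\begin{itemize}
\item[(i)] If $\theta<2+\beta$, the mean is $\cO((1+nD^2/\sigma^2)\log(2+\sigma/\eps))$ for every
$A$ and $B$. If $\beta>0$ and both operators are subdifferentials, it is
$\cO((1+\sqrt nD/\sigma)\log(2+\sigma/\eps))$ for all $\theta\le2+\beta$. Both bounds hold, with
$n^2$ in place of $n$, for any independent perturbations with densities at most $1/\sigma$
(Theorem~\ref{thm:upper}).
\item[(ii)] Suppose that $n\ge2$, that $D/(\sigma\sqrt n)$ exceeds a constant, and that
$\eps\le\sigma/(4n^2)$. Then both Gaussian bounds are attained up to constant factors. Moreover,
the number $2+\beta$ of \cite{MS} is the exact threshold for general operators. At
$\theta=2+\beta$ with $\beta>0$, the largest mean has order $\eps^{-2}$ as a function of $\eps$.
For larger $\theta$ it is infinite (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
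\item[(iii)] If $\theta<2+\beta$ and $0<\alpha\le2$, the solvable instances that need
$\eps^{-\alpha+o(1)}$ or more iterations along a sequence $\eps\to0$ form a set of Hausdorff
dimension at most $2n-\alpha$. For $n\ge2$ and each $\alpha$, this dimension is attained by some
$A$ and $B$ (Theorems~\ref{thm:dim} and~\ref{thm:dimsharp}). In particular, the worst-case
exponent of \cite{MS} is confined to a set of codimension at least two.
\end{itemize}

We now describe the closest earlier work. Mignot's differentiability theorem \cite{Mig} and
Rockafellar's analysis \cite{Roc} show that the proximal point method is eventually linearly
convergent for almost every right-hand side in the range of the operator. They control neither the
rate nor the time at which it sets in. Our probabilistic model is the smoothed analysis of Spielman
and Teng \cite{ST}, and the version with bounded densities follows \cite{BV}. For first-order
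methods, polynomial bounds that hold with high probability are known for the perceptron algorithm
\cite{BD}, for gradient methods on matrix games with a perturbed payoff matrix \cite{AS}, and for
the restarted primal-dual hybrid gradient method on random linear programs \cite{Xio}.
Paper \cite{CC} studies the smoothed complexity of gradient descent and other methods of smooth
optimization.

The analyses in \cite{AS,BD,Xio} show that a condition number is unlikely to be large.
Inserting such an estimate into the usual linear rate does not give (i). Take $n=1$, let
$A=\beta I+\partial|\cdot|$, and let $B$ be the normal cone operator of $\{0\}$. At $x=-p_1$, the
residual has norm $|p_2|$ and the distance to the fixed point is at least $1$. The error bound
constant $\kappa$ is therefore at least $1/|p_2|$ and has infinite mean. The usual bound
$\kappa^2\log(1/\eps)$, even when capped at $\eps^{-2}$, has mean of order at least $1/\eps$.

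Our analysis uses the shape of the whole orbit instead. We show that, while the steps of an
averaged iteration have length about $r$, a ball of radius $s\ge r$ contains $\cO(s^2/r^2)$ iterates,
in any dimension. A long run must therefore spread out. We then show that a monotone operator has
room for widely spread approximate solutions at only a few right-hand sides. Spread is measured by
the integral of an upper envelope of Gaussian densities. This quantity is known as the Wills
functional or Shtarkov integral; see \cite{Mou}.

The rest of the paper has five sections. Section~\ref{sec:not} fixes notation and the two
perturbation models. Section~\ref{sec:frame} develops a framework for general nonexpansive
iterations. Section~\ref{sec:PR} applies it to the relaxed PR splitting method and proves the upper
bounds. Section~\ref{sec:sharp} constructs the instances that give the lower bounds.
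Section~\ref{sec:concl} summarizes the results and their limits.

\section{Basic concepts and notation}\label{sec:not}

This section collects the notation and the standard facts that we use.

Norms are Euclidean, $|V|$ is the cardinality of a set $V$, and $\dim_H$ is Hausdorff dimension.
The graph of an operator $M$ is $\Gr(M)$, and $N_Q$ is the normal cone operator of a closed convex
set $Q$. An operator $M$ is maximal $\beta$-strongly monotone if $M-\beta I$ is maximal monotone.
We write $f\lesssim g$, $g\gtrsim f$ or $f=\cO(g)$ if $f\le Cg$, where $C$ depends only on $\theta$
and $\beta$ unless we say otherwise. We write $f=\Theta(g)$ if $f\lesssim g\lesssim f$.

The following facts can be found in \cite{BC,RW}. Let $M$ be maximal monotone on $\R^m$. Then
$\Gr(M)$ is closed, $M^{-1}$ is maximal monotone with convex values, and $(tI+M)^{-1}$ is a
Lipschitz map defined on all of $\R^m$ for each $t>0$. The maps $J_M$, $I-J_M$ and $2J_M-I$ are
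nonexpansive. A continuous monotone map on $\R^m$ is maximal. A sum of two maximal monotone
operators is maximal if the domain of one meets the interior of the domain of the other.

Let $\varphi_r$ be the density of $\mathcal N(0,r^2I)$ on $\R^m$. Completing the square gives
\begin{equation}\label{eq:hell}
\int\sqrt{\varphi_r(y-y_1)\varphi_r(y-y_2)}\,dy=\exp\Big(-\frac{\|y_1-y_2\|^2}{8r^2}\Big).
\end{equation}
Given $\sigma>0$, we consider two models for a random vector $p\in\R^m$:
\begin{itemize}
\item[\bf G)] $p\sim\mathcal N(0,\sigma^2I)$;
\item[\bf I)] the coordinates of $p$ are independent, and each has a density bounded by $1/\sigma$.
\end{itemize}

\section{A framework for perturbed nonexpansive iterations}\label{sec:frame}

This section has three subsections. The first bounds the number of visits of an orbit to a ball.
The second proves a volume inequality for monotone operators. The third combines the two.

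\subsection{The growth of an orbit}

Let $T$ be a nonexpansive self-map of a Euclidean space and let $x_{k+1}=T(x_k)$. Define
\[
h(x):=x-T(x),\qquad h_k:=h(x_k),\qquad \cD(x,x'):=\|x-x'\|^2-\|T(x)-T(x')\|^2\ge0,
\]
as well as $\delta_k:=\|x_k-x_0\|$ and $\Delta_\tau:=\max_{k\le\tau}\delta_k$. By
nonexpansiveness, $\{\|h_k\|\}$ is nonincreasing and
\begin{equation}\label{eq:lag}
\|x_{j+k}-x_j\|\le\delta_k\qquad\forall j,k\ge0.
\end{equation}
The first lemma says that an orbit which travels far spends only a small fraction of its time near
its starting point.

\begin{lemma}\label{lem:pack}
If $s\ge\|h_0\|>0$ and $\tau\ge1$, then the set $V:=\{0\le k\le\tau:\delta_k\le s\}$ satisfies
$|V|\le1+6s\tau/\Delta_\tau$.
\end{lemma}

\begin{proof}
For $l=0,\dots,\lfloor\Delta_\tau/(3s)\rfloor$, let $k_l\le\tau$ be the first index with
$\delta_{k_l}\ge3ls$. Every step has length at most $s$, so $\delta_{k_l}<(3l+1)s$. For $k\in V$,
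inequality \eqref{eq:lag} then gives
\[
(3l-1)s\le\delta_{k_l+k}<(3l+2)s.
\]
Hence the translates $k_l+V$ are pairwise disjoint subsets of $\{0,\dots,2\tau\}$. There are at
least $\max\{1,\Delta_\tau/(3s)\}$ of them, and the bound follows.
\end{proof}

The second lemma will show that an orbit which returns late must have travelled far. It is a
version for nonexpansive maps of the averaging behind the transportation formula \cite{BSS}, which
is used in \cite{MS} to obtain ergodic rates.

\begin{lemma}\label{lem:return}
For every $\tau\ge1$,
\[
\sum_{i,j=0}^{\tau-1}\cD(x_i,x_j)\le4\tau\delta_\tau\Delta_\tau,\qquad
\sum_{i,j=0}^{\tau-1}\|h_i-h_j\|^2=2\tau\sum_{i=0}^{\tau-1}\|h_i\|^2-2\delta_\tau^2.
\]
\end{lemma}

\begin{proof}
After cancellation, the first sum equals
$2\sum_{j=1}^{\tau-1}(\|x_0-x_j\|^2-\|x_\tau-x_j\|^2)$. The two norms in each term differ by at most
$\delta_\tau$, and both are at most $\Delta_\tau$ by \eqref{eq:lag}. This proves the inequality.
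For the identity, expand the squares and use $\sum_{i<\tau}h_i=x_0-x_\tau$.
\end{proof}

For $r>0$, define the \emph{level} $I_r$ and, for $i\in I_r$, the set of visits $V_r(i,s)$ by
\[
I_r:=\{k\ge0:r/2<\|h_k\|\le r\},\qquad
V_r(i,s):=\{j\in I_r:j\ge i,\ \|x_j-x_i\|\le s\}.
\]
Each level is a set of consecutive integers. The hypothesis in (a) below says that $T$ is averaged.

\begin{proposition}\label{prop:growth}
Let $\nu>0$, $i\in I_r$ and $s\ge r$.
\begin{itemize}
\item[(a)] If $\cD(x,x')\ge\nu\|h(x)-h(x')\|^2$ for all $x,x'$, then
$|V_r(i,s)|\le(4+96/\nu)(s/r)^2$.
\item[(b)] If $\|x-x'\|^2\cD(x,x')\ge\nu\|h(x)-h(x')\|^4$ for all $x,x'$, and the orbit has diameter
at most $\Delta$, then $|V_r(i,s)|\le(4+384\Delta^2/(\nu r^2))(s/r)^2$.
\end{itemize}
\end{proposition}

\begin{proof}
By starting the orbit at $x_i$, we may assume that $i=0$. It suffices to bound the number of
elements of $V_r(0,s)$ that do not exceed a given $\tau\in V_r(0,s)$. If $\tau\le3s/r$, this number
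is at most $4s/r$. Otherwise, $\delta_\tau\le s$ and Lemma~\ref{lem:return} give
\[
\sum_{i,j<\tau}\|h_i-h_j\|^2\ge\frac{\tau^2r^2}2-2s^2\ge\frac{\tau^2r^2}4.
\]
In case (a), the same lemma yields $\nu\tau^2r^2/4\le4\tau s\Delta_\tau$, that is,
$\tau/\Delta_\tau\le16s/(\nu r^2)$. In case (b), the Cauchy-Schwarz inequality gives
$\sum_{i,j<\tau}\|h_i-h_j\|^4\ge\tau^2r^4/16$. Since $\|x_i-x_j\|\le\Delta_\tau$ by
\eqref{eq:lag}, we get $\nu\tau^2r^4/16\le4\tau s\Delta_\tau^3$, and so
$\tau/\Delta_\tau\le64s\Delta^2/(\nu r^4)$. In both cases Lemma~\ref{lem:pack} completes the proof.
\end{proof}

\subsection{A volume inequality for monotone operators}

For the rest of this section, fix a maximal monotone operator $M$ on $\R^m$, a radius $R>0$, a
distribution of type G or I, and a number $\lambda\ge1$ such that
\begin{equation}\label{eq:lambda}
\lambda\ge\sqrt mR/\sigma\ \text{ in model G},\qquad \lambda\ge2mR/\sigma\ \text{ in model I}.
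\end{equation}

\begin{proposition}\label{prop:volume}
For every $r>0$, there is a measurable function $W_r:\R^m\to[0,\infty]$ with $\E\,W_r(p)\le7$ and
the following property. If $p\in\R^m$, $N\ge1$, and $(z_1,q_1),\dots,(z_N,q_N)\in\Gr(M)$ satisfy
$\|z_i\|<R$ and $\|q_i-p\|\le r$ for all $i$, then
\begin{equation}\label{eq:energy}
N^2\le W_r(p)\sum_{i,j=1}^N\exp\Big(-\frac{\|z_i-z_j\|^2}{8\lambda^2r^2}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Let $Q$ be the closed ball of radius $R$ about the origin. If the domain of $M$ misses the interior
of $Q$, take $W_r=0$. Otherwise $M+N_Q$ is maximal monotone, and every $y\in\R^m$ has a unique
decomposition
\begin{equation}\label{eq:minty}
y=q(y)+z(y)/\lambda,\qquad q(y)\in(M+N_Q)(z(y)).
\end{equation}
The maps $q(\cdot)$ and $z(\cdot)$ are continuous, and $\|z(y)\|\le R$. Define
\[
F_p(y):=\exp(1/2)\,\varphi_r(q(y)-p),\qquad W_r(p):=\int F_p(y)\,dy.
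\]

We first prove \eqref{eq:energy}. Put $\xi:=(z(y)-z_i)/\lambda$. Monotonicity gives
$\inner{q(y)-q_i}{\xi}\ge0$, and hence
\[
\|y-p-z_i/\lambda\|^2=\|q(y)-p+\xi\|^2
\ge\|q(y)-p\|^2+2\inner{q_i-p}{\xi}+\|\xi\|^2\ge\|q(y)-p\|^2-r^2.
\]
So each of the probability densities $f_i(y):=\varphi_r(y-p-z_i/\lambda)$ is bounded by $F_p$.
By the Cauchy-Schwarz inequality,
\[
N^2=\Big(\int\sum_if_i\Big)^2\le\Big(\int\sqrt{F_p}\sum_i\sqrt{f_i}\Big)^2
\le W_r(p)\sum_{i,j}\int\sqrt{f_if_j}.
\]
In view of \eqref{eq:hell}, this is \eqref{eq:energy}.

We now bound the mean. Let $\pi$ be the convolution of the density of $p$ with $\varphi_r$.
Tonelli's theorem gives $\E\,W_r(p)=\exp(1/2)\int\pi(q(y))\,dy$, so it suffices to prove
\begin{equation}\label{eq:mass}
\int\pi(q(y))\,dy\le4.
\end{equation}
In model G, we have $\pi=\varphi_s$ with $s^2=\sigma^2+r^2$. By \eqref{eq:minty},
$\|q(y)\|^2\ge\|y\|^2-2R\|y\|/\lambda$. Let $g\sim\mathcal N(0,I)$. Using \eqref{eq:lambda} and the
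inequality $t\le1+t^2/4$, we obtain
\[
\int\varphi_s(q(y))\,dy\le\E\exp\Big(\frac{\|g\|}{\sqrt m}\Big)
\le\exp(1)\Big(1-\frac1{2m}\Big)^{-m/2}\le\sqrt2\exp(1)<4.
\]
The proof of \eqref{eq:mass} in model I is in the Appendix.
\end{proof}

\subsection{The framework}

Fix $L\ge1$. A \emph{run} for the inclusion $p\in M(z)$ is an orbit $\{x_k\}$ of a nonexpansive
map, together with pairs $(z_k,q_k)\in\Gr(M)$ such that, for all $i,j,k$:
\begin{itemize}
\item[\bf A0)] $\|z_k\|<R$;
\item[\bf A1)] $\|q_k-p\|\le L\|h_k\|$;
\item[\bf A2)] $\|x_i-x_j\|\le L(\|z_i-z_j\|+\|h_i\|+\|h_j\|)$.
\end{itemize}
The map and the starting point may depend on $p$ in any way.

\begin{theorem}\label{thm:frame}
Consider a run for $p\in M(z)$. Let $r,K>0$ and $d\in\{1,2\}$, and assume that
\begin{equation}\label{eq:count}
|V_r(i,s)|\le K(s/r)^d\qquad\forall i\in I_r,\ \forall s\ge r.
\end{equation}
Then, with an absolute constant $C$,
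\[
|I_r|\le CL^4K\lambda^d\,W_{2Lr}(p')\qquad\text{whenever }\|p'-p\|\le r.
\]
\end{theorem}

\begin{proof}
Let $I$ be a nonempty finite subset of $I_r$. By A1, $\|q_k-p'\|\le2Lr$ for $k\in I$. So
Proposition~\ref{prop:volume} gives
\[
|I|^2\le2W_{2Lr}(p')\sum_{i\in I}\ \sum_{j\in I,\,j\ge i}
\exp\Big(-\frac{\|z_i-z_j\|^2}{32L^2\lambda^2r^2}\Big).
\]
Fix $i$ and group the indices $j$ by the integer part $l$ of $\|z_i-z_j\|/(L\lambda r)$. By A2,
group $l$ lies in $V_r(i,(l+3)L^2\lambda r)$. The inner sum is therefore at most
$KL^4\lambda^d\sum_{l\ge0}(l+3)^2\exp(-l^2/32)$. Dividing by $|I|$ proves the theorem.
\end{proof}

For averaged maps, \eqref{eq:count} holds with $d=2$ by Proposition~\ref{prop:growth}(a). Each
halving of the residual then costs $\cO(\lambda^2)$ iterations in the mean, uniformly in $r$, with
a constant depending on $L$ and $\nu$. The framework is not restricted to PR splitting. For example,
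let $H$ be symmetric positive definite and consider the proximal point method
$x_{k+1}=(H+M)^{-1}(Hx_k+p)$. Its map is averaged with $\nu=1$ in the norm defined by $H$. An orbit
that stays in the open ball of radius $R$ is a run with $z_k=x_{k+1}$, $q_k=p+Hh_k$ and
$L=\max\{1,\|H\|^{1/2}\}$. This example includes the primal-dual hybrid gradient method
\cite{HY12}.

\section{The relaxed Peaceman-Rachford splitting method}\label{sec:PR}

This section shows that the relaxed PR splitting method fits the framework of
Section~\ref{sec:frame}. It then derives the bounds on the expected complexity
(Theorem~\ref{thm:upper}) and on the dimension of the slow instances (Theorem~\ref{thm:dim}).
The only standing assumption is:
\begin{itemize}
\item[\bf B0)] $A,B:\R^n\tos\R^n$ are maximal $\beta$-strongly monotone, where $\beta\ge0$.
\end{itemize}

Let $A_p:=A-p_1$ and $B_p:=B(\cdot+p_2)$. To each $x\in\R^n$ we associate
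\[
u=J_{A_p}(x),\quad v=J_{B_p}(2u-x),\quad a=x-u,\quad b=2u-x-v,\quad e=u-v.
\]
Then
\begin{equation}\label{eq:rel}
a\in A_p(u),\qquad b\in B_p(v),\qquad e=a+b,\qquad x=u-b+e,
\end{equation}
and $u,v,a,b$ are nonexpansive functions of $x$. The method for \eqref{eq:pert} iterates the map
$T_p(x):=x-\theta e$. A subscript $k$ refers to the point $x_k$, so that $h_k=\theta e_k$.

A \emph{primal-dual solution} of \eqref{eq:pert} is a pair $(u^*,a^*)$ with $a^*\in A_p(u^*)$ and
$-a^*\in B_p(u^*)$. The fixed points of $T_p$ are the corresponding sums $x^*=u^*+a^*$. For
$D,\eps>0$, define
\begin{align*}
\cP_D&:=\{p:\text{some primal-dual solution has }\|u^*\|+\|a^*\|\le D\},\\
N_\eps(p;D)&:=\sup_{\|x_0\|\le D}\ \inf\{k\ge0:\|e_k\|\le\eps\},\\
\cC_\eps(A,B)&:=\E\big[N_\eps(p;D)\,\mathbf 1_{\cP_D}(p)\big].
\end{align*}
The set $\cP_D$ is closed. The function $N_\eps(\cdot\,;D)$ is lower semicontinuous, since $e_k$ is
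continuous in $(p,x_0)$. Thus the mean is well defined.

Part (a) of the next lemma is the known estimate behind the range $\theta\le2+\beta$ in
\cite{DF,MS}. Part (b) gives a decrease that persists at the endpoint.

\begin{lemma}\label{lem:PR}
Let $\theta\in(0,2+\beta]$ and $T=T_p$. For $x,x'\in\R^n$, write $\hat x=x-x'$, $\hat u=u-u'$, and
so on. Then:
\begin{itemize}
\item[(a)] $\|\hat e\|\le\|\hat x\|$ and $\cD(x,x')\ge\theta(2+\beta-\theta)\|\hat e\|^2$; in
particular, $T_p$ is nonexpansive;
\item[(b)] if $\beta>0$, then
$\|\hat e\|^4\le(\|\hat u\|+\|\hat v\|)^4\lesssim\|\hat x\|^2\,\cD(x,x')$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\hat w:=\hat u+\hat v$ and
\[
H_A:=\inner{\hat a}{\hat u}-\beta\|\hat u\|^2,\qquad
H_B:=\inner{\hat b}{\hat v}-\beta\|\hat v\|^2,\qquad
H:=H_A+H_B+\tfrac\beta2\|\hat w\|^2.
\]
These numbers are nonnegative by B0. From $\hat x=\hat u+\hat a$ and
$\hat e=\hat u-\hat v=\hat a+\hat b$, we get
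\[
\inner{\hat e}{\hat x}=\|\hat e\|^2+\inner{\hat a}{\hat u}+\inner{\hat b}{\hat v}
=(1+\beta/2)\|\hat e\|^2+H.
\]
Hence $\|\hat e\|\le\|\hat x\|$, $H\le\|\hat x\|^2$ and
$\cD(x,x')=\theta(2+\beta-\theta)\|\hat e\|^2+2\theta H$. This proves (a).

For (b), note that
$2\inner{\hat a}{\hat u}-2\inner{\hat b}{\hat v}=\|\hat e\|^2+\inner{\hat a-\hat b}{\hat w}$ and
$\|\hat u\|^2-\|\hat v\|^2=\inner{\hat e}{\hat w}$. Therefore
\[
\|\hat e\|^2=2(H_A-H_B)-\inner{\hat a-\hat b-2\beta\hat e}{\hat w}
\le2H+2(1+\beta)\|\hat x\|\|\hat w\|.
\]
Since $\|\hat w\|^2\le2H/\beta$ and $H\le\|\hat x\|\sqrt H$, it follows that
\[
(\|\hat u\|+\|\hat v\|)^2\le\|\hat e\|^2+\|\hat w\|^2\lesssim\|\hat x\|\sqrt H.
\]
Square this and use $2\theta H\le\cD(x,x')$.
\end{proof}

For two strongly convex functions, the orbit has growth exponent one rather than two. Related
residual estimates for the DR method under a smoothness assumption appear in \cite{DY17}.

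\begin{lemma}\label{lem:convex}
Assume that $\beta>0$, that $\theta\in(0,2+\beta]$, and that $A$ and $B$ are subdifferentials of
proper closed convex functions. Then $j-i\lesssim1+\|x_j-x_i\|/r$ for all $i<j$ in $I_r$.
\end{lemma}

\begin{proof}
Write $A_p=\partial f$ and $B_p=\partial g$, and let $\cL_k:=f(u_k)+g(v_k)-\inner{a_k}{e_k}$.
The subgradient inequalities at $u_k$ and $v_k$, with $b_k=e_k-a_k$, give
\begin{equation}\label{eq:lagr}
\cL_l-\cL_k\ge\inner{a_k-a_l}{e_l}+\inner{e_k}{v_l-v_k}\qquad\forall k,l\ge0.
\end{equation}
Let $\rho:=r/\theta$ and $\tau:=j-i$, so that $\rho/2<\|e_k\|\le\rho$ for $i\le k\le j$. Taking
$(k,l)=(j,i)$ in \eqref{eq:lagr} gives $\cL_j-\cL_i\le2\rho\|x_j-x_i\|$.

Next let $t_k:=\|u_{k+1}-u_k\|+\|v_{k+1}-v_k\|$. We have
$a_k-a_{k+1}=\theta e_k+u_{k+1}-u_k$ and $\|e_{k+1}-e_k\|\le t_k$. So \eqref{eq:lagr} with $l=k+1$
gives
\[
\cL_{k+1}-\cL_k\ge\theta\rho^2/4-(1+\theta)\rho t_k\qquad(i\le k<j).
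\]
Lemma~\ref{lem:PR}(b), applied to $x_k$ and $x_{k+1}$, gives
$t_k^4\lesssim r^2(\|h_k\|^2-\|h_{k+1}\|^2)$. By telescoping and H\"older's inequality,
$\sum_{k=i}^{j-1}t_k\lesssim r\tau^{3/4}$. Summing the last display and comparing with the upper
bound on $\cL_j-\cL_i$, we find $\tau\lesssim\|x_j-x_i\|/r+\tau^{3/4}$. This implies the lemma.
\end{proof}

From now on, let
\[
\Lambda:=1+\sqrt nD/\sigma\ \text{ in model G},\qquad \Lambda:=1+nD/\sigma\ \text{ in model I}.
\]
We use the primal-dual operator of \cite{BAC},
\[
M(u,y):=(A(u)+y)\times(B^{-1}(y)-u).
\]
It is maximal monotone on $\R^{2n}$, being the sum of $A\times B^{-1}$ and a skew linear map.

\begin{proposition}\label{prop:inst}
Let $\theta\in(0,2+\beta]$, $p\in\cP_D$ and $\|x_0\|\le D$. Then the orbit of $T_p$ has diameter at
most $4D$, and $\|h_0\|\le2\theta D$. With $z_k:=(u_k,b_k)$ and $q_k:=p+(e_k,-e_k)$, it is a run
for $p\in M(z)$ with $R=4D$ and $L=\sqrt2\max\{1,1/\theta\}$. Moreover, $\lambda=16\Lambda$
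satisfies \eqref{eq:lambda}.
\end{proposition}

\begin{proof}
Let $(u^*,a^*)$ be as in the definition of $\cP_D$. By nonexpansiveness, $\|x_k-x^*\|\le2D$ for all
$k$. This and Lemma~\ref{lem:PR}(a) give the first assertion. They also give $\|u_k-u^*\|\le2D$ and
$\|b_k+a^*\|\le2D$, so $\|z_k\|\le D+2\sqrt2D<4D$. The inclusion $q_k\in M(z_k)$ and condition A2
follow from \eqref{eq:rel}. Condition A1 holds because $h_k=\theta e_k$. The last assertion follows
from $m=2n$.
\end{proof}

We can now prove the main upper bound.

\begin{theorem}[Expected complexity]\label{thm:upper}
Assume B0, and let $p$ follow model G or model I. The following hold for all $D,\sigma,\eps>0$,
with constants depending only on $\theta$ and $\beta$.
\begin{itemize}
\item[(a)] If $\theta\in(0,2+\beta)$, then $\cC_\eps(A,B)\lesssim\Lambda^2\log(2+\sigma/\eps)$.
\item[(b)] If $\beta>0$, $\theta\in(0,2+\beta]$, and $A$ and $B$ are subdifferentials of proper
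closed convex functions, then $\cC_\eps(A,B)\lesssim\Lambda\log(2+\sigma/\eps)$.
\item[(c)] If $\beta>0$ and $\theta=2+\beta$, then $\cC_\eps(A,B)\lesssim\Lambda^2D^2/\eps^2$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $p\in\cP_D$ and $\|x_0\|\le D$, and put $r_j:=2^j\theta\eps$. Since the residual norms are
nonincreasing, the number of iterations is $\sum_{j\ge1}|I_{r_j}|$. By
Proposition~\ref{prop:inst}, only levels with $r<4\theta D$ can be nonempty. For these levels,
\eqref{eq:count} holds with the following parameters:
\begin{itemize}
\item in case (a), $d=2$ and $K\lesssim1$, by Lemma~\ref{lem:PR}(a) and
Proposition~\ref{prop:growth}(a);
\item in case (b), $d=1$ and $K\lesssim1$, by Lemma~\ref{lem:convex};
\item in case (c), $d=2$ and $K\lesssim D^2/r^2$, by Lemma~\ref{lem:PR}(b) and
Proposition~\ref{prop:growth}(b).
\end{itemize}
In case (c), Theorem~\ref{thm:frame} gives
\[
N_\eps(p;D)\lesssim\Lambda^2D^2\sum_{j\ge1}r_j^{-2}\,W_{2Lr_j}(p)\qquad\forall p\in\cP_D.
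\]
Each function $W_r$ has mean at most $7$, and (c) follows.

In cases (a) and (b), taking $i=\min I_r$ and $s=\max\{r,4D\}$ in \eqref{eq:count} gives
$|I_r|\lesssim(D/r)^d$. The levels with $r_j>\theta\sigma$ therefore contribute
$\cO((D/\sigma)^d)$ iterations in total. Applying Theorem~\ref{thm:frame} to the other levels, we get
\[
N_\eps(p;D)\lesssim\Lambda^d\Big(1+\sum_{1\le j\le\log_2(\sigma/\eps)}W_{2Lr_j}(p)\Big)
\qquad\forall p\in\cP_D.
\]
Taking means proves (a) and (b).
\end{proof}

Three remarks are in order. First, some event such as $\cP_D$ is needed, because \eqref{eq:pert}
may have no solution. If the primal-dual solution set of \eqref{eq:incl} is nonempty and bounded,
then $M^{-1}$ is nonempty-valued and bounded near $0$ \cite[Chapter 12]{RW}. In that case $\cP_D$
contains a neighborhood of $0$ for some $D$, and the indicator can be dropped for perturbations of
type I supported in that neighborhood.

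Second, a small residual also means a small expected distance to a fixed point. The length of the
orbit after termination is at most $\sum_{j\le0}r_j|I_{r_j}|$. In case (a),
Theorem~\ref{thm:frame} bounds this on $\cP_D$ by a function of $p$ with mean
$\cO(\Lambda^2\eps)$.

Third, consider minimizing $\inner cu$ over the intersection of a closed convex cone $\mathcal K$
and an affine set $\mathcal V$. Part (a), with $\beta=0$, $A=c+N_{\mathcal K}$ and
$B=N_{\mathcal V}$, applies to the DR method for this problem. It thus covers linear and
semidefinite programs, and the bound depends on the data only through $n$, $D$ and $\sigma$.

We turn to the deterministic result. For $\alpha>0$, define the set of $\alpha$-slow instances
\[
E_\alpha(A,B):=\bigcup_{D>0}\Big\{p\in\cP_D:\ \limsup_{\eps\downarrow0}
\frac{\log(1+N_\eps(p;D))}{\log(1/\eps)}\ge\alpha\Big\}.
\]
If $\theta<2+\beta$, this set is empty for $\alpha>2$, by the bound $N_\eps(p;D)\lesssim D^2/\eps^2$
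of \cite{MS}.

\begin{theorem}[Dimension of the slow instances]\label{thm:dim}
Assume B0, and let $\theta\in(0,2+\beta)$ and $\alpha\in(0,2]$. Then
$\dim_HE_\alpha(A,B)\le2n-\alpha$.
\end{theorem}

\begin{proof}
Both $\cP_D$ and $N_\eps(p;D)$ increase with $D$, and Hausdorff dimension is countably stable. So we
may fix an integer $D$ and consider only the $p\in\cP_D$ with $\|p\|\le D$. Fix also
$\alpha'\in(0,\alpha)$. In this proof, constants may depend on $n$ and $D$ too.

For $r=2^{-j}$ with $j\ge0$, let $F_j$ be the set of such $p$ for which some $x_0$ with
$\|x_0\|\le D$ gives $|I_r|\ge r^{-\alpha'}$. Apply Theorem~\ref{thm:frame} in model G with
$\sigma=1$. It shows that $W_{2Lr}\gtrsim r^{-\alpha'}$ on the whole $r$-neighborhood of $F_j$. The
Gaussian density is bounded below on the ball of radius $D+1$. By Markov's inequality, this
neighborhood therefore has Lebesgue measure $\cO(r^{\alpha'})$. Taking a maximal $2r$-separated
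subset of $F_j$, we cover $F_j$ by $\cO(r^{\alpha'-2n})$ balls of radius $2r$.

For $t>2n-\alpha'$, the series $\sum_j2^{j(2n-\alpha'-t)}$ converges. Hence the set of points that
lie in infinitely many $F_j$ has zero $t$-dimensional Hausdorff measure. If $p$ lies in only finitely
many $F_j$, then summing over the levels gives $N_\eps(p;D)\le C(p)\eps^{-\alpha'}$ for $\eps\le1$,
so the upper exponent at $p$ is less than $\alpha$. Letting $\alpha'\uparrow\alpha$ finishes the proof.
\end{proof}

\section{On the sharpness of the bounds}\label{sec:sharp}

This section has two subsections. The first gives lower bounds on the expected complexity. The
second shows that the dimension in Theorem~\ref{thm:dim} is attained.

Several of the instances have the form
\begin{equation}\label{eq:form}
A=\beta I+G,\qquad B=N_{\{0\}},
\end{equation}
where $G$ is maximal monotone with domain $\R^n$. Such a pair satisfies B0. The operator
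$N_{\{0\}}$ also appears in the nonconvergent example of \cite{MS}. Put $c:=-p_2$. Then $v=c$ at
every point, and for $y\in G(u)$,
\begin{equation}\label{eq:param}
\text{the point }\ x=(1+\beta)u+y-p_1\ \text{ has residual }\ e=u-c.
\end{equation}
The primal-dual solutions are $u^*=c$ and $a^*=\beta c+y^*-p_1$, where $y^*\in G(c)$.

\subsection{Lower bounds on the expected complexity}

\begin{theorem}\label{thm:lower}
For all $\theta>0$ and $\beta\ge0$, there is a constant $C_0$ with the following property. Let $p$
follow model G, and assume that
\begin{equation}\label{eq:regime}
n\ge2,\qquad D\ge C_0\sigma\sqrt n,\qquad 0<\eps\le\sigma/(4n^2).
\end{equation}
In each case below, there are operators $A,B$ satisfying B0 for which the stated bound holds.
\begin{itemize}
\item[(a)] If $\theta<2+\beta$: $\ \cC_\eps(A,B)\gtrsim(nD^2/\sigma^2)\log(\sigma/\eps)$.
\item[(b)] If $\theta\le2+\beta$: $\ \cC_\eps(A,B)\gtrsim(\sqrt nD/\sigma)\log(\sigma/\eps)$, with
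$A$ and $B$ subdifferentials.
\item[(c)] If $\beta>0$ and $\theta=2+\beta$: $\ \cC_\eps(A,B)\gtrsim D^4/(\sigma^2\eps^2)$.
\item[(d)] If $\theta>2+\beta$, or if $\beta=0$ and $\theta=2$: $\ \cC_\eps(A,B)=\infty$.
\end{itemize}
\end{theorem}

For (a), we put a slow rotation on every two-dimensional face of a cube. Let
\[
\ell:=\frac{D}{4\sqrt n},\qquad \eta:=\frac\sigma n,\qquad
\omega:=\frac\eta\ell=\frac{4\sigma}{\sqrt nD},\qquad Q:=[-\ell,\ell]^n.
\]
Let $S$ be the skew-symmetric matrix with $S_{ij}=1$ for $i<j$, and let $F:=\omega S+N_Q$. This
operator is maximal monotone with bounded domain, so $F^{-1}$ has domain $\R^n$.

\begin{lemma}\label{lem:cube}
Let $n\ge2$ and $c\sim\mathcal N(0,\sigma^2I)$. With probability at least $\exp(-5/2)/36$, there
are a point $y^*\in Q$ and a coordinate plane, with orthogonal projector $P$, such that
\begin{equation}\label{eq:face}
c+\omega PSw\in F(y^*+w)\qquad\text{for all $w$ in the plane with }\|w\|\le\ell/2.
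\end{equation}
\end{lemma}

\begin{proof}
Let $s\in\{-1,0,1\}^n$ have exactly two zero entries, at $i$ and $j$. Let $P$ project onto these two
coordinates. On the range of $P$, the map $PS$ is a rotation by a right angle. Define
\[
R_s:=\{\xi:\ |\xi_i|,|\xi_j|\le\eta/2,\ \ s_l\xi_l\ge2\eta\ \text{ for }l\ne i,j\}.
\]
Suppose that $c=\eta Ss+\xi$ with $\xi\in R_s$. Choose $\bar y$ in the plane with
$\omega PS\bar y=P\xi$. Then $\|\bar y\|_\infty\le\ell/2$. Put $y^*:=\ell s+\bar y$. For $w$ as in
\eqref{eq:face}, we have $y^*+w\in Q$ and
\[
c+\omega PSw-\omega S(y^*+w)=(I-P)\big(\xi-\omega S(\bar y+w)\big).
\]
For $l\ne i,j$, the $l$th entry of this vector, multiplied by $s_l$, is at least
$2\eta-2\omega\ell=0$. So the vector lies in $N_Q(y^*+w)$, which proves \eqref{eq:face}. When
$w=0$, these products are at least $\eta$.

We next check that the sets $\eta Ss+R_s$ are pairwise disjoint. Let $c$ and $y^*$ be as above, and
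suppose that also $c\in F(y')$. Put $\xi^*:=c-\omega Sy^*\in N_Q(y^*)$ and
$\xi':=c-\omega Sy'\in N_Q(y')$. Since $S$ is skew,
\[
\inner{\xi^*}{y^*-y'}+\inner{\xi'}{y'-y^*}=0.
\]
Both terms are nonnegative, so both vanish. As $P\xi^*=0$ and $s_l\xi^*_l>0$ for $l\ne i,j$, this
forces $y'_l=\ell s_l$ for $l\ne i,j$. If $y'$ is the point constructed from a sign vector $s'$, it
follows that $s'=s$.

It remains to add the probabilities. By symmetry, $\E[c\mid c\in R_s]$ is a multiple of $s$, and so
it is orthogonal to $Ss$. A change of variables and Jensen's inequality give
\begin{align*}
\Prob(c\in\eta Ss+R_s)
&=\Prob(c\in R_s)\,\E\Big[\exp\Big(-\frac{\eta\inner{Ss}{c}}{\sigma^2}
-\frac{\|Ss\|^2}{2n^2}\Big)\,\Big|\,c\in R_s\Big]\\
&\ge\Prob(c\in R_s)\exp\Big(-\frac{\|Ss\|^2}{2n^2}\Big).
\end{align*}
Fix $i$ and $j$. The probability $\Prob(c\in R_s)$ is the same for all $2^{n-2}$ choices of signs,
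and the average of $\|Ss\|^2$ over these choices is $(n-1)(n-2)\le n^2$. Let $g$ be a standard normal
variable. By Jensen's inequality again, the sum over the signs is at least
\[
\exp(-1/2)\ \Prob\Big(|g|\le\frac1{2n}\Big)^2\ \Prob\Big(|g|\ge\frac2n\Big)^{n-2}
\ge\frac{\exp(-5/2)}{9n^2}.
\]
Here we used $\Prob(|g|\le1/(2n))\ge1/(3n)$ and $\Prob(|g|\ge2/n)\ge1-2/n$. There are at least
$n^2/4$ pairs $\{i,j\}$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal E$ be the event $\|p\|\le D/(4(2+\beta))$. Since $\E\|p\|^2=2n\sigma^2$, Markov's
inequality shows that $\mathcal E$ fails with probability at most $32(2+\beta)^2/C_0^2$. Also,
$\omega\le4/C_0$. We take $C_0$ large enough for both numbers to be as small as needed below.

(a) Use \eqref{eq:form} with $G=F^{-1}$. The event of Lemma~\ref{lem:cube} and $\mathcal E$ occur
together with probability at least an absolute constant. In that case
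$\|u^*\|+\|a^*\|\le(2+\beta)\|p\|+\|y^*\|\le D/2$. Identify the plane with $\mathbb C$ so that $PS$
is multiplication by $\ii$. By \eqref{eq:param} and \eqref{eq:face}, for $|w|\le\ell/2$ the point
\[
x(w):=x^*+(1+\ii(1+\beta)\omega)w
\]
has residual $\ii\omega w$. Hence $T_p(x(w))=x(\zeta w)$, where
\[
\zeta:=\frac{1+\ii(1+\beta-\theta)\omega}{1+\ii(1+\beta)\omega},\qquad
\exp\big(-(1+\beta)^2\omega^2/2\big)\le|\zeta|\le1.
\]
Start at $x_0=x(w)$ with $|w|=\ell/2$. Then $\|x_0\|\le D$ and $\|e_k\|=|\zeta|^k\eta/2$. So
\[
N_\eps(p;D)\ge\frac{2\log(\eta/(2\eps))}{(1+\beta)^2\omega^2}.
\]
By \eqref{eq:regime}, $\eta/(2\eps)\ge\sqrt{\sigma/\eps}$. This proves (a).

(b) Use \eqref{eq:form} with $G=(\omega I+N_Q)^{-1}$. This map divides each coordinate by $\omega$
and projects it onto $[-\ell,\ell]$, so both $A$ and $B$ are subdifferentials. With probability at
least $1-\exp(-1/3)$, some coordinate satisfies $|c_i|\le\eta/2$. Then $G(c+\omega w)=G(c)+w$ for
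all $w$ on the $i$th axis with $\|w\|\le\ell/2$. The argument of (a) now applies with $\omega$ in
place of $\ii\omega$. The factor is $\zeta=1-\theta\omega/(1+(1+\beta)\omega)$, which lies in
$[\exp(-2\theta\omega),1]$. Thus, with probability at least an absolute constant, $p\in\cP_D$ and
$N_\eps(p;D)\ge\log(\eta/(2\eps))/(2\theta\omega)$.

For (c) and (d), identify the first coordinate plane with $\mathbb C$, and let $P$ project onto it.
Let $A=B$ be multiplication by $\mu:=\beta+\ii t$ on this plane, where $t\ge1$, and by $1+\beta$ on
its orthogonal complement. The primal-dual solution is $u^*=(A^{-1}p_1-p_2)/2$ and
$a^*=-(p_1+Ap_2)/2$, so
\begin{equation}\label{eq:size}
\|u^*\|+\|a^*\|\le(2+\beta)\|p\|+t\|Pp_2\|/2.
\end{equation}
If $x-x^*$ lies in the plane, then $e=\kappa(x-x^*)$ with $\kappa:=2\mu/(1+\mu)^2$. Each iteration
then multiplies $x-x^*$ by $\zeta:=1-\theta\kappa$. Since $2/\kappa=\mu+2+1/\mu$,
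\begin{equation}\label{eq:zeta}
1-|\zeta|^2=\theta|\kappa|^2\Big(2+\beta-\theta+\frac{\beta}{\beta^2+t^2}\Big).
\end{equation}
Moreover, $1/t\le|\kappa|\le2/t$ for large $t$. Whenever the right side of \eqref{eq:size} is at
most $D/2$, we start at a point $x_0$ with $x_0-x^*$ in the plane and $\|x_0-x^*\|=D/2$.

(c) Take $t=D/(4\eps)$, which is at least $C_0$. Then $\|e_0\|\ge2\eps$, and \eqref{eq:zeta} gives
$1-|\zeta|^2\lesssim t^{-4}$. So $N_\eps(p;D)\gtrsim t^4$. The right side of \eqref{eq:size} is at
most $D/2$ if $\|Pp_2\|\le2\eps$ and the remaining coordinates of $p$ have norm at most
$D/(8(2+\beta))$. These two events are independent. The first has probability
$\Theta(\eps^2/\sigma^2)$ and the second has probability at least $1/2$. This proves (c).

(d) By \eqref{eq:zeta}, we can fix a large $t$, depending only on $\theta$ and $\beta$, such that
$|\zeta|\ge1$. For all $p$ near $0$, we then have $\|e_k\|\ge D/(2t)$ for every $k$. This exceeds
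$\eps$ if $C_0$ is large.
\end{proof}

The divergence in (d) is included to complete the picture. It reflects the known tightness of the
averagedness constant of a composition of two averaged maps \cite{HRY}.

\subsection{Instances with a slow set of maximal dimension}

\begin{theorem}\label{thm:dimsharp}
Let $n\ge2$, $\beta\ge0$, $\theta\in(0,2+\beta)$ and $\alpha\in(0,2]$. Then there are operators
$A,B$ satisfying B0 with $\dim_HE_\alpha(A,B)=2n-\alpha$.
\end{theorem}

\begin{proof}
We construct a continuous monotone map $G:\mathbb C\to\mathbb C$ and use \eqref{eq:form}, with $G$
acting on the first two coordinates and as zero on the others. Recall that a Lipschitz map is
monotone if its derivative is monotone almost everywhere.

\emph{Step 1: a local rotation.} Let $\Phi_0(z):=\frac43(|z|-\frac14)_+\,z/|z|$ for $|z|\le1$, and
$\Phi_0(z):=z$ for $|z|\ge1$. This is the gradient of a convex function, and its derivative is at
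least $\frac23I$ on the annulus $\frac12<|z|<1$. Let $\chi$ be a smooth real function equal to $1$
for $|z|\le\frac12$ and to $0$ for $|z|\ge1$. The derivative of $\ii\chi(z)z$ is skew outside the
annulus. Hence, for a small absolute constant $\eta_0>0$, the map
$\Phi(z):=\Phi_0(z)+\ii\eta_0\chi(z)z$ is Lipschitz and monotone. It satisfies
\[
\Phi(z)=\ii\eta_0z\quad(|z|\le1/4),\qquad \Phi(z)=z\quad(|z|\ge1).
\]

\emph{Step 2: a lattice of rotations.} Let $0<\rho<\ell/2$. Define a continuous nondecreasing
function $\psi$ by
\[
\psi(j\ell+t):=j\ell+\tfrac\ell2\max\{-1,\min\{1,t/\rho\}\}\qquad(j\in\mathbb Z,\ |t|\le\ell/2),
\]
and apply it to both coordinates of $z$. On the disc of radius $\rho$ about a point $z_0$ of the
lattice $\ell\mathbb Z^2$, the resulting map equals $z_0+\frac\ell2(z-z_0)/\rho$. Replace it on each
such disc by $z_0+\frac\ell2\Phi((z-z_0)/\rho)$. We obtain a monotone map $G_{\ell,\rho}$ with
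Lipschitz constant $\cO(\ell/\rho)$ such that $|G_{\ell,\rho}(z)-z|\lesssim\ell$ for all $z$, and
\[
G_{\ell,\rho}(z)=z_0+\frac{\ii\eta_0\ell}{2\rho}(z-z_0)\qquad\text{if }|z-z_0|\le\rho/4.
\]

\emph{Step 3: superposition.} Take $\ell_1>0$ sufficiently small, and define recursively
\[
\rho_k:=\begin{cases}\ell_k^{2/(2-\alpha)},&\alpha<2,\\ \ell_k^{k+1},&\alpha=2,\end{cases}
\qquad\ell_{k+1}:=\rho_k^{k+1}.
\]
As $k\to\infty$, we have $\ell_k/\rho_k=\rho_k^{-\alpha/2+o(1)}$, while $2^k$ and $1/\rho_{k-1}$
are both $\rho_k^{-o(1)}$. The series $G:=\sum_{k\ge1}2^{-k}G_{\ell_k,\rho_k}$ converges locally
uniformly, so $G$ is continuous and monotone. Let
\[
Y:=\{t\in\R:\ \mathrm{dist}(t,\ell_k\mathbb Z)\le\rho_k/16\ \text{ for all }k\ge1\}.
\]

\emph{Step 4: slow convergence.} Suppose that the first two coordinates of $-p_2$ lie in $Y$, and
write $c\in\mathbb C$ for this pair. Fix $D>\|u^*\|+\|a^*\|$. By \eqref{eq:param}, the affine plane
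$x^*+\mathbb C$ is invariant under $T_p$, and on it
\[
x-x^*=(1+\beta)e+G(c+e)-G(c).
\]
Let $k\ge2$ and $|e|\le\rho_k/8$. Then $c$ and $c+e$ lie within $\rho_k/4$ of one point of
$\ell_k\mathbb Z^2$. The $k$th term of $G$ therefore contributes exactly $\ii\omega_ke$, where
\[
\omega_k:=2^{-k-1}\eta_0\ell_k/\rho_k=\rho_k^{-\alpha/2+o(1)}.
\]
The earlier terms contribute $\cO(\rho_k/\rho_{k-1})$, by their Lipschitz bounds. The later terms
contribute $\cO(\rho_k+\ell_{k+1})$, by their closeness to the identity. Thus
\begin{equation}\label{eq:almost}
|x-x^*-\ii\omega_ke|\le\Gamma_k\rho_k,\qquad\text{where }\Gamma_k=\rho_k^{-o(1)}.
\end{equation}
Choose $x_0$ in the affine plane with $|e_0|=\rho_k/8$. This point tends to $x^*$ as $k\to\infty$,
so $\|x_0\|\le D$ for large $k$. The residual norms do not increase, so \eqref{eq:almost} holds along
the whole orbit. Since $\ii e_j$ is orthogonal to $e_j$,
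\[
|x_j-x^*|^2-|x_{j+1}-x^*|^2\le2\theta\inner{e_j}{x_j-x^*}\le\theta\Gamma_k\rho_k^2.
\]
Initially $|x_0-x^*|\ge(\omega_k/8-\Gamma_k)\rho_k$. Once the residual is at most
$\eps_k:=\rho_k/16$, the distance to $x^*$ is at most $(\omega_k/16+\Gamma_k)\rho_k$. For large $k$,
it follows that
\[
N_{\eps_k}(p;D)\gtrsim\omega_k^2/\Gamma_k=\eps_k^{-\alpha+o(1)}.
\]
Since $Y=-Y$, we conclude that $E_\alpha(A,B)\supset\R^n\times Y\times Y\times\R^{n-2}$.

\emph{Step 5: the dimension.} We claim that $\dim_HY\ge1-\alpha/2$. For $\alpha=2$, it is enough
that $0\in Y$. For $\alpha<2$, we use the following estimate \cite[Example 4.6]{Fal}. Suppose that,
in a Cantor construction, each interval of stage $k-1$ contains at least $m_k\ge2$ intervals of
stage $k$, separated by gaps of at least $g_k$, where $g_k$ decreases. Then the limit set has
dimension at least
\[
\liminf_{k\to\infty}\frac{\log(m_1\cdots m_{k-1})}{-\log(m_kg_k)}.
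\]
For $Y$ we may take $g_k=\ell_k/2$ and $m_k=\Theta(\rho_{k-1}/\ell_k)=\ell_k^{-1+o(1)}$. The bound
is then at least $\lim_k\log\ell_{k-1}/\log\rho_{k-1}=1-\alpha/2$, as claimed. The dimension of a
product is at least the sum of the dimensions of its factors \cite[Chapter 7]{Fal}. Hence
$\dim_HE_\alpha(A,B)\ge2n-\alpha$, and Theorem~\ref{thm:dim} gives equality.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

We have measured the set of slow instances of the relaxed PR splitting method in two ways, by an
expectation and by Hausdorff dimension, with no Lipschitz or error bound assumption.
Table~\ref{tab} summarizes Theorems~\ref{thm:upper} and~\ref{thm:lower}. For $\beta>0$, the iterates
converge at the endpoint $\theta=2+\beta$, and the ergodic rate there has the same order as in the
interior \cite{MS}. The table shows that the expected complexity nevertheless changes at this point
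for general operators, and that it does not change for subdifferentials.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{||c|c|c||}\hline
$\theta$ & Operators & $\sup_{A,B}\cC_\eps(A,B)$\\ \hline\hline
$(0,2+\beta)$ & general, $\beta\ge0$ & $\Theta\big((nD^2/\sigma^2)\log(\sigma/\eps)\big)$\\ \hline
$2+\beta$ & general, $\beta>0$ &
between the orders $D^4/(\sigma\eps)^2$ and $nD^4/(\sigma\eps)^2$\\ \hline
$2$ & general, $\beta=0$ & $\infty$\\ \hline
$(2+\beta,\infty)$ & general, $\beta\ge0$ & $\infty$\\ \hline\hline
$(0,2+\beta]$ & subdifferentials, $\beta>0$ &
$\Theta\big((\sqrt nD/\sigma)\log(\sigma/\eps)\big)$\\ \hline
\end{tabular}
\caption{Expected iteration counts in model G, in the regime \eqref{eq:regime}.}\label{tab}
\end{table}

The results have some limits. Complexity is measured from the worst starting point in a ball. The
upper bounds therefore hold for every fixed start in that ball, but the lower bounds use starts that
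depend on the instance and, in Theorem~\ref{thm:dimsharp}, on $\eps$. The dependence on $n$ is not
determined at the endpoint for general operators, nor in model I. Finally, Lemma~\ref{lem:pack}
needs the same nonexpansive map at every step. We do not know whether the bound of
Theorem~\ref{thm:upper}(a) extends to all inexact instances of the hybrid proximal extragradient
framework of \cite{MS}.

\section*{Appendix}

\noindent{\bf Proof of \eqref{eq:mass} in model I.} The argument uses the area formula for
monotone maps, in the spirit of \cite{AA}. In this model $\pi(q)=\prod_l\pi_l(q_l)$, where each
$\pi_l$ is a continuous probability density bounded by $1/\sigma$.

Let $\tilde z:=z(\cdot)/\lambda$. By \eqref{eq:minty} and monotonicity,
\[
\inner{\tilde z(y)-\tilde z(y')}{y-y'}\ge\|\tilde z(y)-\tilde z(y')\|^2.
\]
Fix $t\in(0,1)$. Since $t\tilde z$ is a contraction, $q_t:=I-t\tilde z$ is a bi-Lipschitz bijection
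of $\R^m$. Its inverse is $I+G$, where $G:=t\tilde z\circ q_t^{-1}$. The map $G$ is Lipschitz and
bounded in norm by $R/\lambda$, and it is monotone by the last display. We change variables and
expand the determinant in principal minors:
\[
\int\pi(q_t(y))\,dy=\int\pi(q)\det(I+G'(q))\,dq
=\sum_{U\subset\{1,\dots,m\}}\int\pi(q)\det G'(q)_{UU}\,dq.
\]
These minors are nonnegative, because $G'(q)$ has a positive semidefinite symmetric part. The term
with $U=\emptyset$ equals $1$.

Fix $U\ne\emptyset$ and the coordinates of $q$ outside $U$. The map $q_U\mapsto G(q)_U$ is Lipschitz
and monotone, so its fibers are convex. It is therefore injective on the set where its derivative
exists and is nonsingular. Its range lies in a cube of side $2R/\lambda$. For almost every choice of
the fixed coordinates, the area formula gives
\[
\int\det G'(q)_{UU}\,dq_U\le(2R/\lambda)^{|U|}.
\]
Now bound $\pi_l$ by $1/\sigma$ for $l\in U$, and integrate over the other coordinates. By
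\eqref{eq:lambda}, the term indexed by $U$ is at most $(2R/(\lambda\sigma))^{|U|}\le m^{-|U|}$.
Hence $\int\pi(q_t(y))\,dy\le(1+1/m)^m<4$. Letting $t\uparrow1$ and applying Fatou's lemma proves
\eqref{eq:mass}. \hfill$\square$

\end{document}
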